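# The Number of Edges Needed to Certify the Optimum of the SONET Ring Loading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower bound for the Ring Loading Problem is obtained by solving it exactly on $k$ edges and ignoring the loads of the others. For $k=2$ this is the subset-sum bound of Dell'Amico, Labbé and Maffioli. We prove that, with the best choice of $k$ edges, the worst-case relative error is $2^{-\Theta((\log k)^{2/3})}$. Hence the number of edges needed to guarantee error $\varepsilon$ is independent of the size of the ring, but is not polynomial in $1/\varepsilon$. For integer weights and capacities we determine, up to the constant in the exponent, how many edges may be needed to witness infeasibility. We also give an approximation scheme whose running time is $2^{O(1/\varepsilon)}$ times a fixed polynomial.

**Keywords:** Communications. Programming, integer: lower bounds, Helly numbers, approximation schemes.

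## 1 Introduction

In a bidirectional SONET ring each demand travels whole in one of the two directions, and the most heavily loaded link governs the cost of the equipment. Minimizing this load is the Ring Loading Problem, introduced and shown NP-hard by Cosares and Saniee [1]. If demands may be split, two links always account for the optimum value. We ask how many links are needed when they may not.

The question comes from the branch-and-bound algorithm of Dell'Amico, Labbé and Maffioli [2]. Besides the continuous relaxation, they tested a "second lower bound", which solves the integer problem exactly on each pair of edges. They found that it seldom improves on the relaxation, but that it shrinks the search tree greatly when it does. Replacing pairs by sets of $k$ edges gives a hierarchy of bounds which, to our knowledge, has not been studied.

Earlier work concerns mostly the continuous relaxation. Its additive error is at most $3/2$ times the largest weight [3], a constant later reduced to $19/14$ [4], $13/10$ [5] and $5/4$ [6]. Its relative error can nevertheless be $1/2$. For unit weights, Frank [7] showed that infeasibility is always due to a violated cut or to a parity conflict between two tight cuts. For general weights each edge constraint is a ball in a weighted Hamming metric, so ours is a Helly-type question. Alon, Jin and Sudakov [8] proved that the Helly number of arbitrary unweighted Hamming balls of radius $t$ is $2^{t+1}$. On a ring the answer turns out to be quasi-polynomial.

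Section 2 formulates the problem and states the bounds. We prove the upper bounds in Section 3 and construct matching instances in Section 4. Section 5 gives an approximation scheme in which, unlike that of Khanna [9], the degree of the polynomial does not depend on $\varepsilon$.

## 2 Formulation and main results

The edges of the ring are $E=\{0,\dots,n-1\}$, in clockwise order. Each demand $i\in D$ has two distinct endpoints and a positive integer weight $w_i$. Each edge carries a fixed integer traffic $t_\ell\ge0$. Logarithms are in base 2.

The path of demand $i$ that avoids edge $0$ is an interval $I_i\subseteq\{1,\dots,n-1\}$. Put $D_\ell=\{i:\ell\in I_i\}$. We identify a *routing* with the set $X\subseteq D$ of demands sent through edge $0$. The load of edge $\ell$ is then
$$F_\ell(X)=t_\ell+w(D_\ell)+\Delta_X(\ell),\qquad \Delta_X(\ell)=w(X)-2w(X\cap D_\ell).$$
For nonempty $S\subseteq E$ define
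$$z(S)=\min_X\max_{\ell\in S}F_\ell(X),\qquad z^*=z(E),\qquad L_k=\max_{|S|\le k}z(S).$$
Without fixed traffic, $L_2$ is the subset-sum bound of [2]. Let $\gamma_k$ be the supremum of $(z^*-L_k)/z^*$ over all instances with $z^*>0$.

We use two published results.

**Fact A** ([2], Theorems 2.1 and 3.1). *The continuous relaxation can be solved in polynomial time. Its value is*
$$L=\max_{r,r'\in E}\tfrac12\bigl(t_r+t_{r'}+w(D_r\,\triangle\,D_{r'})\bigr),\tag{1}$$
*where $r=r'$ is allowed, and $L\le z^*\le2L$.*

**Fact B** ([3]; see also [4], Theorem 1). *A split routing of demands of weight at most $\eta$ can be turned, in polynomial time, into an unsplit routing while increasing the load of each edge by at most $3\eta/2$.*

Since $D_0=\emptyset$, formula (1) gives
$$w(D_\ell)\le 2L\le 2z^*\qquad\forall\ell\in E.\tag{2}$$
It also gives $L_2\ge L\ge z^*/2$. The two unit diagonals of a four-edge ring have $z^*=2$ and $L_3=1$. Thus $\gamma_2=\gamma_3=1/2$. Our main theorem describes the rest of the hierarchy.

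**Theorem 2.1** *As $k\to\infty$,*
$$\gamma_k=2^{-\Theta((\log k)^{2/3})}.$$
*Equivalently, the least $k$ such that $L_k\ge(1-\varepsilon)z^*$ on every instance is $2^{\Theta(\log^{3/2}(1/\varepsilon))}$. The same holds for instances without fixed traffic.*

There is an exact counterpart. Suppose that the edges have integer capacities $c_\ell\ge0$ and no fixed traffic. An *obstruction* is a set of edges whose capacities cannot all be respected by one routing.

**Theorem 2.2** *Among infeasible instances with integer weights and capacities, the worst-case size of a smallest obstruction is, as $C\to\infty$:*

*(a) $2^{\Theta(\log^{3/2}C)}$, if every capacity is at most $C$;*

*(b) $2^{\Theta(\log^{2}C)}$, if some capacity is at most $C$.*

## 3 A small set of edges giving a strong bound

We enlarge a set $S$ in rounds. The demands whose interval meets $S$ have small total weight, by (2). The other demands may be very numerous, but a good routing sends only a small weight of them through edge $0$. We first treat demands subject to such a budget.

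### 3.1 Routing under a budget

In this subsection weights and fixed traffic may be real. Fix $\eta>0$ and an integer $Q\ge2$. A set $M$ of demands is *admissible* if it is divided into *large* and *small* demands so that:

- the large weights lie in $[\eta,Q\eta]$ and take at most $Q^2$ values;
- all the small demands have the same weight.

Put
$$J=1+\lfloor\log Q\rfloor,\qquad \Gamma=(2Q+1)\bigl(1+Q^3(2Q+1)\bigr)^J=2^{O(\log^2Q)}.$$

The next proof sweeps from left to right and prefers, among intervals of equal weight, the one reaching farthest. This exchange is familiar in covering problems on a path, see [10]. What limits the number of relevant edges is that disjoint intervals in a lightest solution have geometrically growing weights. This extends the uncrossing of parallel demands in [3].

**Lemma 3.1** *Let $M$ be admissible, let $E$ be partitioned into $\beta$ intervals, called blocks, and let $h:E\to\eta\mathbb Z$. There is a set $A$ of at most $\beta\Gamma$ edges with the following property.*

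*Let $S\supseteq A$, and let $g:E\to\mathbb R$ be constant on each block. Say that $X\subseteq M$ satisfies $\ell$ if $h(\ell)+g(\ell)+\Delta_X(\ell)\le0$. If some subset of $M$ of weight at most $Q\eta$ satisfies all of $S$, then there is such a subset $X$ for which either*

*(i) $X$ satisfies all of $E$, or*

*(ii) $X$ contains small demands, and the interval of each of them meets $A$.*

**Proof.** In each block, raise the values of $h$ lying more than $2Q\eta$ below the block maximum to exactly that level. Now $h$ takes at most $2Q+1$ values on a block.

For an edge $a$, let $R(a)$ be the set of edges $p\ge a$ in the block of $a$ such that $h(p)>h(\ell)$ whenever $a\le\ell<p$. Put $R(n)=\emptyset$. Then $|R(a)|\le2Q+1$.

Let $\rho_i$ be the last edge of $I_i$, and order the demands by nonincreasing $\rho_i$. For each large weight, take the first $Q$ large demands of that weight in $M\cap D_p$, or all of them if there are fewer. These demands form a set $T(p)$ with $|T(p)|\le Q^3$.

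Let $A_0$ be the union of the sets $R(a)$ over the first edges $a$ of the blocks, and define
$$A_{j+1}=A_j\cup\bigcup_{p\in A_j}\ \bigcup_{i\in T(p)}R(\rho_i+1),\qquad A=A_J.$$
Then $|A|\le\beta\Gamma$. The set $A$ contains a maximizer of $h$ in every block, and $\Delta_X$ varies by at most $2Q\eta$ when $w(X)\le Q\eta$. Hence raising $h$ has preserved the hypothesis, and it can only strengthen the conclusion.

Let $X\subseteq M$ be a set of minimum weight satisfying $S$, and put $b=(h+g+w(X))/2$. Thus $X$ satisfies $\ell$ exactly when $w(X\cap D_\ell)\ge b(\ell)$. We *settle* the demands of $X$ one at a time, sometimes after an exchange for a demand of the same weight. Neither $w(X)$ nor $b$ changes.

A settled demand $i$ receives an *anchor* $p_i\in I_i\cap A$, with $i\in T(p_i)$ if $i$ is large. Its *trace* is $[p_i,\rho_i]$. Let $u(\ell)$ be the weight of the settled demands whose trace contains $\ell$, and let $p$ be the first edge with $u(p)<b(p)$. If there is no such edge, (i) holds and we stop. Otherwise, define the trace of an unsettled $i\in X$ to be $I_i\cap[p,n-1]$. We maintain the following invariant.

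$(*)$ *For each $\ell\in S$, the demands of $X$ whose trace contains $\ell$ weigh at least $b(\ell)$.*

This holds initially. It survives when $p$ advances, because $u\ge b$ before $p$. It implies that $X$ satisfies $S$, and also the following.

$(**)$ *If a nonempty set $Y\subseteq X$ has pairwise disjoint traces, some demand of $Y$ weighs more than $w(Y)/2$.*

Indeed, otherwise deleting $Y$ lowers the weight counted in $(*)$ by at most $w(Y)/2$ on each edge, and lowers the requirement $b$ by exactly $w(Y)/2$. Then $X\setminus Y$ satisfies $S$, contradicting minimality.

*Case 1: some settled small demand has $\rho_i<p$.* Its trace is disjoint from the trace of every unsettled demand. Applying $(**)$ to pairs shows that all the small demands of $X$ are settled. Their anchors are in $A$, so (ii) holds and we stop.

*Case 2: there is no such demand.* We claim that, for some $j$, the edge $p$ lies in $A_j$ and is preceded by $j$ pairwise disjoint traces of settled large demands. We use induction along the sweep.

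Let $a$ be the largest of the first edge of the block of $p$ and the numbers $\rho_i+1\le p$ with $i$ settled. A settled trace containing an edge $\ell\in[a,p)$ also contains $p$. Therefore
$$b(\ell)\le u(\ell)\le u(p)<b(p).$$
Since $g$ is constant on $[a,p]$, this gives $p\in R(a)$. If $a$ is the first edge of the block, the claim holds with $j=0$. Otherwise $a=\rho_i+1$ for a settled large demand $i\in T(p_i)$. The claim for $p_i$, with the trace of $i$ appended, gives the claim for $p$.

Sort these $j$ demands by weight. By $(**)$, each is heavier than all the preceding ones together. For $j\ge1$ this gives $2^{j-1}\eta\le Q\eta$. Hence $j\le J$ and $p\in A\subseteq S$.

By $(*)$, some unsettled $i\in X$ has $p\in I_i$. If $i$ is small, settle it with anchor $p$. If $i$ is large, let $i'$ be the first unsettled large demand of weight $w_i$ in $M\cap D_p$. Fewer than $Q$ large demands have been settled, so $i'\in T(p)$. If $i'\notin X$, substitute it for $i$. This preserves $(*)$ because $\rho_{i'}\ge\rho_i$. Settle $i'$ with anchor $p$.

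Each step settles one more demand of $X$, so the sweep ends with (i) or (ii). $\square$

The function $g$ lets us add a set $K$ of demands whose routing is not known when $A$ is chosen.

**Lemma 3.2** *Let $K,M\subseteq D$ be disjoint, with $M$ admissible. There is a set $A(K,M)$ of at most $(1+2w(K)/\eta)\Gamma$ edges with the following property.*

*Suppose that $S\supseteq A(K,M)$, $Z\subseteq K$, $Y\subseteq M$, $w(Y)\le Q\eta$, and $F_\ell(Z\cup Y)\le\zeta$ on $S$. Then there is $Y'\subseteq M$ with $w(Y')\le Q\eta$ and $F_\ell(Z\cup Y')\le\zeta+3\eta$ on $S$, for which either*

*(i) the last inequality holds on all of $E$, or*

*(ii) $Y'$ contains small demands, and the interval of each of them meets $A(K,M)$.*

**Proof.** Starting at edge $0$, form maximal blocks such that the demands of $K$ with an endpoint at an inner node of the block weigh at most $\eta$. For each block but the last, the inner nodes and the following node are endpoints of weight more than $\eta$. Hence there are at most $1+2w(K)/\eta$ blocks.

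Take the set given by Lemma 3.1 for $h(\ell)=\eta\lfloor F_\ell(\emptyset)/\eta\rfloor$. Given $Z$ and $\zeta$, let $g$ equal $\min\Delta_Z-\zeta$ on each block, the minimum being over that block. Since $\Delta_Z$ varies by at most $2\eta$ on a block, every $X\subseteq M$ has
$$0\le \bigl(F_\ell(Z\cup X)-\zeta\bigr)-\bigl(h(\ell)+g(\ell)+\Delta_X(\ell)\bigr)\le3\eta .$$
The result follows from Lemma 3.1. $\square$

### 3.2 Reducing the gap

We return to integer data. The next lemma describes one round.

**Lemma 3.3** *If $0\in S$ and $z^*-z(S)\le(Q-2)\eta$, there is $S'\supseteq S$ with*
$$z^*-z(S')\le10\eta,\qquad |S'|\le|S|\,(2+4z^*/\eta)^2\,\Gamma^2.$$

**Proof.** Replace each demand $i$ of weight less than $\eta$ by $w_i$ unit demands with the same endpoints. By Fact B, every value of $z(\cdot)$ decreases by an amount between $0$ and $3\eta/2$. The new instance therefore has $z^*-z(S)\le Q\eta$, and it suffices to obtain $z^*-z(S')\le8\eta$ for it. From now on $z$ refers to this instance.

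Let $K_1=\bigcup_{\ell\in S}D_\ell$, and let $M_1$ consist of the other demands of weight at most $Q\eta$. A demand of $M_1$ is small if its weight is below $\eta$, in which case the weight is $1$. It is large otherwise.

Round the large weights of $M_1$ down to multiples of $\eta/Q$, adding the weight lost by demand $i$ to the fixed traffic on $I_i$. Now $M_1$ is admissible. If a routing contains at most $Q$ large demands of $M_1$, the rounding changes each of its loads by at most $\eta$.

For the rounded instance put $A_1=A(K_1,M_1)$. Let $K_2$ consist of $K_1$ and the small demands of $M_1$ whose interval meets $A_1$. Let $M_2$ consist of the large demands of $M_1$. Define
$$S'=S\cup A_1\cup A(K_2,M_2).$$
By (2), $w(K_1)\le2z^*|S|$ and $w(K_2)\le2z^*|S\cup A_1|$. Each of the two enlargements thus multiplies the number of edges by at most $(2+4z^*/\eta)\Gamma$.

Let $X$ attain $\zeta=z(S')$ before rounding, and write $Z=X\cap K_1$ and $Y=X\setminus K_1$. Removing $Y$ from $X$ lowers the load of every edge of $S$ by $w(Y)$. Hence
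$$w(Y)\le\zeta-z(S)\le Q\eta,$$
and in particular $Y\subseteq M_1$. After rounding, the loads of $X$ on $S'$ are at most $\zeta+\eta$.

Apply Lemma 3.2 with $(K_1,M_1)$. In case (i) we obtain loads at most $\zeta+4\eta$ on $E$. In case (ii) the small demands of $Y'$ belong to $K_2$. Move them into $Z$ and apply the lemma again with $(K_2,M_2)$. This time case (ii) is impossible, so we obtain loads at most $\zeta+7\eta$ on $E$. Undoing the rounding gives $z^*\le\zeta+8\eta$. $\square$

**Proof of the upper bounds in Theorems 2.1 and 2.2.** Fix an integer $s\ge1$, and put $Q=10\cdot2^s+2$ and $S_0=\{0\}$. For $j=1,\dots,s$, apply Lemma 3.3 to $S_{j-1}$ with $\eta=2^{-js}z^*/10$. By induction this gives a set $S_j$ with $z^*-z(S_j)\le2^{-js}z^*$. In each round both $z^*/\eta$ and $\Gamma$ are $2^{O(s^2)}$. Therefore
$$|S_s|\le2^{O(s^3)},\qquad z(S_s)\ge(1-2^{-s^2})z^*,\tag{3}$$
which is the upper bound of Theorem 2.1.

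For Theorem 2.2(a), put $t_\ell=C-c_\ell$. Infeasibility means $z^*\ge C+1$. With the least $s$ such that $2^{s^2}>C+1$, (3) gives $z(S_s)>C$. So $S_s$ is an obstruction.

For Theorem 2.2(b), number the edges so that $c_0\le C$. Apply Lemma 3.1 with one block, $\eta=1$, $Q=C$, $g=0$ and $h(\ell)=w(D_\ell)-c_\ell$. Let $M$ consist of the demands of weight at most $C$, all regarded as large. A routing respecting the capacities on $A\cup\{0\}$ has weight at most $C$, so the lemma would give a feasible routing. Hence $A\cup\{0\}$ is an obstruction. $\square$

## 4 Instances requiring many edges

Fix $s\ge1$ and put $q=2^s$. A *system* is a ring with integer-weighted demands and a function $f:E\to\mathbb Z$. The *excess* of routing $X$ on edge $\ell$ is $e_X(\ell)=f(\ell)+\Delta_X(\ell)$. For positive integers $N$ and $B$, a system is *$(N,B)$-hard* if:

- **(H1)** every routing has positive excess on some edge;
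- **(H2)** there are $N$ *critical* edges, for each of which some routing of weight at most $B$ has excess $1$ on that edge and nonpositive excess elsewhere;
- **(H3)** $|f(\ell)|\le B$ and $w(D_\ell)\le q^sB$ for every $\ell$.

### 4.1 The basic system

In the following construction, light demands choose the base-$q$ digits of two numbers. Two chains of heavy demands read these digits and advance by the corresponding amounts into a middle zone of $q^s$ edges, one from each side. Further heavy demands force the two numbers to sum to at most $q^s-1$. The chains must therefore miss an edge, but it can be any edge of the zone.

**Lemma 4.1** *There is a $(q^s,B)$-hard system with $B=2^{O(s)}$.*

**Proof.** *The ring.* After edge $0$ place the following *zones* of consecutive edges, with one *separator* edge between each two consecutive zones:
$$U_1,\dots,U_s,\ W,\ V_s,\dots,V_1,\quad U_1^*,\dots,U_s^*,\ W^*,\ V_s^*,\dots,V_1^*.$$
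Their sizes are $|U_i|=|V_i|=q^i$, $|W|=q^s$, $|U_i^*|=|V_i^*|=q$ and $|W^*|=1$. Within each zone number the edges $v=0,1,\dots$, counter-clockwise in $V_i$ and $V_i^*$ and clockwise elsewhere. We also denote the unstarred zones, in order, by $\Sigma_1,\dots,\Sigma_{2s+1}$.

*Light demands.* For $i=1,\dots,2s+2$ create a group of $2q$ unit demands. Their interval runs over $2s+1$ consecutive zones, beginning with the $i$-th zone of the list. The total light weight is $\lambda=4q(s+1)$.

The intervals of group $i$ contain exactly one of $\Sigma_j$ and $\Sigma_j^*$, namely $\Sigma_j$ if $i\le j$ and $\Sigma_j^*$ if $i>j$. Suppose $X$ contains $y_i$ demands of group $i$. The light demands contribute to $\Delta_X$ the amount
$$\sum_{i>j}y_i-\sum_{i\le j}y_i=(2s+2-2j)q-2a(\Sigma_j)$$
on $\Sigma_j$, and its negative on $\Sigma_j^*$. This equation defines the *level* $a(\Sigma_j)$. Any levels $a_1,\dots,a_{2s+1}\in\{0,\dots,q-1\}$ can be obtained by taking $y_i=q+a_i-a_{i-1}$, with $a_0=a_{2s+2}=0$.

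*Heavy demands.* For each $i=1,\dots,s$ create three families.

- $\mathcal J_i$ has one demand for each $0\le d<q$. Its interval consists of the edges $v\ge q-d$ of $U_i^*$, the edges $v>d$ of $V_i^*$, and all the edges between these zones.
- $\mathcal U_i$ has one demand for each $0\le P<q^i$. Its interval consists of the edges $v\ge P$ of $U_i$, the next separator, and the edges $v<qP$ of $U_{i+1}$. For $i=s$ the last part is replaced by the first $P$ edges of $W$.
- $\mathcal V_i$ is the mirror image of $\mathcal U_i$, on $V_i$ and $V_{i+1}$. For $i=s$ it uses the last $P$ edges of $W$.

List the families as $\mathcal F_1,\dots,\mathcal F_{3s}$, beginning with $\mathcal J_1,\dots,\mathcal J_s$. Give the demands of $\mathcal F_j$ weight $\omega_j=3\lambda2^{3s-j}$, so that $\omega_j-\sum_{i>j}\omega_i=3\lambda$.

The *span* of a family is the set of edges strictly between its two end zones. A heavy interval contains a separator exactly when the span of its family does. Each family has a *private* separator, which lies in its span and in the span of no later family. For $\mathcal J_i$ it is the separator following $U_i^*$. For the other families it is the only edge of the span.

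*The function $f$.* Put $\nu(\ell)=\sum_j\sigma_j(\ell)\omega_j$, where $\sigma_j=-1$ on the span of $\mathcal F_j$ and $\sigma_j=1$ elsewhere. Define
$$f=\begin{cases}-\nu-\lambda&\text{on edge }0\text{ and on the separators},\\ -\nu-(2s+2-2j)q+\tau&\text{on }\Sigma_j,\\ -\nu+(2s+2-2j)q+\tau&\text{on }\Sigma_j^*,\end{cases}$$
where $\tau$ has the following value on edge $v$ of a zone.

| zone | $U_i,\ V_i$ | $W$ | $U_i^*,\ V_i^*$ | $W^*$ |
|---|---|---|---|---|
| $\tau$ | $2(v\bmod q)+2$ | $1$ | $2(v+1-q)$ | $0$ |

Condition (H3) holds with $B=3\lambda2^{3s}=2^{O(s)}$, since each family has at most $q^s$ members and $\lambda+\sum_j\omega_j\le B$.

*Regular routings.* Let $X$ contain $n_j$ demands of $\mathcal F_j$. Call $X$ *regular* if every $n_j=1$. On edge $0$ or on a separator we have
$$-2\lambda\le e_X(\ell)-\sum_j\sigma_j(\ell)(n_j-1)\omega_j\le0.$$
Thus a regular routing has nonpositive excess on these edges. Its weight is at most $B$.

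If $X$ is not regular, let $j$ be the first index with $n_j\ne1$. Consider edge $0$ if $n_j\ge2$, and the private separator of $\mathcal F_j$ if $n_j=0$. The excess there is at least $\omega_j-\sum_{i>j}\omega_i-2\lambda>0$.

For a regular routing, call an edge of a zone *shielded* if it belongs to the interval of a chosen heavy demand but not to the span of that demand's family. The excess of an unshielded edge is
$$\tau-2a(\Sigma_j)\ \text{ on }\Sigma_j,\qquad\tau+2a(\Sigma_j)\ \text{ on }\Sigma_j^*.\tag{4}$$
The excess of a shielded edge is smaller than this by at least $6\lambda$.

*Condition (H1).* Suppose $X$ has no positive excess. Then it is regular. Let $d_i,P_i,P_i'$ be the indices chosen in $\mathcal J_i,\mathcal U_i,\mathcal V_i$, and put $P_0=P_0'=0$. Edge $q-1-d_i$ of $U_i^*$ and edge $d_i$ of $V_i^*$ are unshielded, so (4) gives
$$a(U_i)\le d_i,\qquad a(V_i)\le q-1-d_i.\tag{5}$$
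By (4) and (5), edge $qP_{i-1}+d_i$ of $U_i$ must be shielded. Only the demand chosen in $\mathcal U_i$ can shield it. The same reasoning applies in $V_i$, and we obtain
$$P_i\le qP_{i-1}+d_i,\qquad P_i'\le qP_{i-1}'+q-1-d_i.\tag{6}$$
By induction $P_i+P_i'\le q^i-1$. Hence some edge of $W$ is unshielded. The edge of $W^*$ is never shielded, and by (4) the excesses of these two edges sum to $1$. This is a contradiction.

*Condition (H2).* Take any edge $d$ of $W$, with base-$q$ digits $d_1,\dots,d_s$, the most significant first. Choose index $d_i$ in $\mathcal J_i$. Choose $a(W)=0$, and choose the other levels and indices so that (5) and (6) are equalities.

Then $P_s=d$ and $P_s'=q^s-1-d$. So $d$ is the only unshielded edge of $W$, and its excess is $1$. The unshielded edges of $U_i$ have $v\bmod q<a(U_i)$, and those of $U_i^*$ have $v\le q-1-a(U_i)$. The corresponding statements hold for $V_i$ and $V_i^*$. By (4), all these edges have nonpositive excess, as does the edge of $W^*$. A shielded edge has excess at most $4q-6\lambda<0$. Thus all $q^s$ edges of $W$ are critical. $\square$

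### 4.2 Composition

**Lemma 4.2** *From an $(N,B)$-hard system and an $(N',B')$-hard system one obtains an $(NN',5BB')$-hard system.*

**Proof.** Multiply the weights of the first system by $2B'$. Replace each of its edges $\ell$ by a copy of the edge sequence of the second system, together with a copy of the second system's intervals. On edge $\ell'$ of copy $\ell$, let the new function have value $2B'(f(\ell)-1)+f'(\ell')$. Condition (H3) follows directly.

A routing now consists of an outer routing $X$ and a routing $X_j$ in each copy $j$. Its excess on $(\ell,\ell')$ is
$$2B'\bigl(e_X(\ell)-1\bigr)+e'_{X_\ell}(\ell')+\sum_{j\ne\ell}w(X_j).$$
Choose first $\ell$ with $e_X(\ell)\ge1$, and then $\ell'$ with $e'_{X_\ell}(\ell')\ge1$. This proves (H1).

If $\ell$ and $\ell'$ are critical, take the corresponding routings as $X$ and $X_\ell$, and leave the other $X_j$ empty. The weight is at most $2B'B+B'$. In copy $\ell$ the excess equals $e'_{X_\ell}$. In every other copy it is at most $-2B'+B'+B'=0$. This proves (H2). $\square$

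**Proof of the lower bounds in Theorems 2.1 and 2.2.** In an $(N,B)$-hard system with $N\ge2$, put $c_\ell=w(D_\ell)-f(\ell)$, so that excess means load minus capacity. These capacities are nonnegative, because by (H2) each is respected by some routing. By (H3), $c_0\le B$ and all capacities are at most $(q^s+1)B$. The instance is infeasible, and every obstruction contains all $N$ critical edges.

The system of Lemma 4.1 has $c_0\le2^{O(s)}$ and $N=2^{s^2}$. This proves Theorem 2.2(b). Composing $s$ copies by Lemma 4.2 gives $N=2^{s^3}$, with all capacities at most some $C=2^{O(s^2)}$. This proves Theorem 2.2(a).

In the latter instance put $t_\ell=C-c_\ell$. Then $z^*\ge C+1$, whereas $L_k\le C$ for $k<2^{s^3}$. Hence $\gamma_k\ge2^{-O(s^2)}$ for these $k$, as required.

It remains to remove the fixed traffic, for which we use short demands in the manner of [4, 5]. Divide each edge with $t_\ell>0$ into two halves, and replace $t_\ell$ by one demand of that weight across each half. Routing the new demands directly shows that $L_k$ does not increase.

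If either demand of such a pair goes around the ring, the pair puts at least $t_\ell$ on one of its halves. All other demands load the two halves equally. Routing both demands directly therefore does not increase the maximum load, and $z^*$ is unchanged. $\square$

## 5 An approximation scheme

Section 4 limits what one fixed set of edges can certify. A branching algorithm, however, may examine a different pair of edges at each node. We branch on the pair attaining (1), and bound the search by the halving argument that Ma and Sun [11] used for the closest string problem.

**Theorem 5.1** *For $0<\varepsilon\le1$, a routing of maximum load at most $(1+\varepsilon)z^*$ can be found in time $2^{O(1/\varepsilon)}$ times a fixed polynomial in the input size.*

**Proof.** Call a demand *big* if its weight exceeds $2\varepsilon L/3$, and put $m_0=3/\varepsilon$. A set of big demands of weight at most $2^{1-j}L$ has at most $2^{-j}m_0$ members. By (2), each $D_\ell$ contains at most $m_0$ big demands.

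For a set $Y$ of big demands, route $Y$ through edge $0$, route the other big demands on their intervals, and regard all of them as fixed traffic. Let $L(Y)$ be the value of the resulting continuous relaxation.

We build a tree with root $\emptyset$. At a node $Y$ of depth $j$, let $r,r'$ attain the maximum in formula (1) for $L(Y)$. The children are the sets $Y\cup Z$, where $Z$ is a nonempty set of at most $2^{-j}m_0$ big demands, contained in $D_r$ or in $D_{r'}$.

The usual estimate for sums of binomial coefficients bounds the number of children by $2(3\cdot2^j)^{2^{-j}m_0}$. There are no children when $j>\log m_0$. Since $\sum_j(j+2)2^{-j}$ converges, the tree has $2^{O(m_0)}$ nodes.

We show that some node has $L(Y)\le z^*$. Let $X^*$ be the set of big demands sent through edge $0$ by an optimal routing. Then $L(X^*)\le z^*$ and $w(X^*)\le2L$. Consider a node $Y\subseteq X^*$ of depth $j$ for which $R=X^*\setminus Y$ weighs at most $2^{1-j}L$. The root is such a node. By (1),
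$$L(X^*)\ge L(Y)+\tfrac12\bigl(\Delta_R(r)+\Delta_R(r')\bigr).$$
If $L(Y)>z^*$, one of the two terms in parentheses is negative, say $\Delta_R(r)$. Then $Z=R\cap D_r$ has more than half the weight of $R$, and $Y\cup Z$ is a child with the same property at depth $j+1$. The tree is finite, so this descent ends at a node with $L(Y)\le z^*$.

Take a node of least $L(Y)$ and round its continuous solution by Fact B. The maximum load is at most $z^*+\varepsilon L\le(1+\varepsilon)z^*$. $\square$

## 6 Some final remarks

The exponent $3/2$ has the same origin in both proofs. Gaining $s$ bits of precision can multiply the number of relevant edges by $2^{\Theta(s^2)}$, and this can be repeated $s$ times within a total precision of $\Theta(s^2)$ bits. We have not determined the constants hidden in the exponents.

The lower bound applies to any procedure that solves the integer problem on a growing set of edges until the resulting value is within a factor $1-\varepsilon$ of the optimum. However the edges are selected, the worst case requires more than polynomially many in $1/\varepsilon$. Our examples use weights of very different magnitudes, and we make no claim about the random instances tested in [2].
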